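# Lifted Partial AUC: Matching the Margin Recall of Bounded-Score Recommenders from Almost Linear Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommenders are judged by Top-K recall but trained on surrogates. We ask whether a tractable surrogate can match the best matrix factorization model when the feedback distribution is arbitrary. Our benchmark is margin recall, which counts an interaction if its score beats the user's $(K+1)$-st score by one.

Consider $N$ users, $N$ items, and benchmark models with scores of size $O(\log N)$ and dimension $\exp(o(\sqrt{\log N}))$. We show that a convex loss over wider embeddings matches the benchmark within any fixed $\varepsilon$, using $N^{1+o(1)}$ independent interactions and $N^{2+o(1)}/K$ training time. If the benchmark scores have an exponential tail above the cutoff, randomized lists of $K$ items suffice. Without that condition, lists of $KN^{o(1)}$ items suffice.

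We also quantify what the two constraints of Lower-Left Partial AUC (LLPAUC) contribute. Take benchmarks with such a tail and max-norm $O(\log N)$, and let the lists and the partial AUC window be a large constant times $K$. In the worst case, the population minimizer needs a max-norm budget of $O(\log N)$ for LLPAUC, $\exp(\Theta(\sqrt{\log N}))$ for one-way partial AUC, and $N^{\Omega(1)}$ for AUC. This holds for a class of convex Lipschitz surrogates that includes the BPR loss.

## 1 Introduction

A recommender shows each user a short list, so its goal is Top-K recall. Recall is not convex, and computing every user's list by scoring all items takes a pass over the whole user–item matrix. Training therefore uses cheaper objectives, such as the BPR surrogate for AUC [3].

Partial AUC was brought in to narrow this gap. One-way partial AUC (OPAUC) compares positives only with highly scored negatives [2]. The LLPAUC metric of Shi et al. [1] also discards poorly scored positives. They bound Recall@K in terms of LLPAUC, and observe that LLPAUC outperforms OPAUC, which outperforms AUC.

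Two questions remain. A bound between metrics does not say that either can be optimized: does any efficient method reach the recall of the best model under noisy feedback? And can the observed ordering of the three objectives be proved?

We answer both for benchmark models with bounded scores and a unit margin. The obstacle is that a convex loss can charge a noisy positive in proportion to the whole score range, whereas recall charges it once. We remove this excess by applying a polynomial to the benchmark's scores. The result is a wider matrix factorization (MF) model, which we call a *lift*. For score range $R$, the usual approximation of a threshold has degree of order $R$, which costs a power of $N$ when $R=\Theta(\log N)$. A cutoff near the top of the score distribution needs only degree $O(\sqrt R)$.

Our contributions are as follows.

- We give a training algorithm that matches the best margin recall for every interaction distribution. At logarithmic score range and moderate dimension, it needs almost linearly many interactions. It keeps the list length $K$ under a tail condition (Theorem 1), and otherwise trades list length against data (Theorem 2).
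- Under the same tail condition, we separate LLPAUC, OPAUC and AUC by the embedding norm their population minimizers need. For OPAUC with windows proportional to $K$, the bounds match up to a constant in the exponent (Theorems 3 and 4).
- We show that longer lists recover the margin recall on clean feedback even when most interactions are noise (Corollary 1).

The results are asymptotic, and we report no experiments. Simply counting interactions needs $O(K\log N)$ of them per user at fixed accuracy. Our saving therefore concerns large $K$, such as $K=N^{\Omega(1)}$ in candidate retrieval.

## 2 Related Work

### 2.1 Optimization Metrics in Recommendation

Besides [1, 2], recent work designs Top-K surrogates from ranks or score quantiles [4, 5, 6]. Kar et al. [7] analyze convex surrogates for precision at the top under margin conditions on the data. Reddi et al. [8] prove margin bounds for hard negative mining. Norm-bounded MF is known to be efficiently learnable when the criterion is itself a convex loss [9, 10].

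To our knowledge, no earlier polynomial-time method matches the margin recall of the above MF class from $N^{1+o(1)}$ arbitrarily distributed interactions when $K=N^{\Omega(1)}$.

### 2.2 Polynomial Methods and Their Limits

Agnostic learning through polynomials is due to Kalai et al. [11], and its norm-based form to Shalev-Shwartz et al. [12]. Kanade and Thaler [13] obtain a square-root saving in degree from one-sided approximation. Their idea gives the endpoint $s=\sqrt R$ of our Lemma 1(ii). Such polynomials are very large inside the list, which inflates its length. Lemma 1(i) avoids this inflation, and the rest of Lemma 1(ii) trades it against degree.

Daniely et al. [14] prove lower bounds for convex methods in classification. Adam et al. [15] observe that convex top-ranking losses can be minimized by the zero model. Our OPAUC lower bound uses a variant of Špalek's dual polynomial [16], composed with a gadget as in the pattern matrix method [17]. We add an optimality certificate showing that every exact minimizer ranks badly, at every norm budget below the threshold.

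## 3 Preliminary

### 3.1 Task Formulation

There are $U$ users and $N$ items, and $W=U+N$. Interactions $(u,i)$ are drawn independently from an arbitrary distribution $P$. For a score matrix $g$, $\mathrm{Recall@}k(g)$ is the probability that a fresh interaction has $i$ among the $k$ highest-scored items of $u$. Ties are broken uniformly at random. Running time counts real arithmetic operations.

The *max-norm* of $g$ is
$$\|g\|=\min\Big\{\max_u|p_u|\cdot\max_i|q_i| \;:\; g_{ui}=\langle p_u,q_i\rangle\Big\}.$$
It is a norm. Tensoring the embeddings shows that it is submultiplicative under entrywise products. It also satisfies $\|g\|_\infty\le\|g\|\le\sqrt{\operatorname{rank}g}\,\|g\|_\infty$ [18].

### 3.2 AUC and Partial AUC

**Assumption 1.** The surrogate $\ell$ is convex, differentiable, non-increasing and 1-Lipschitz, with $\ell(0)=1$ and $\ell(t)\to0$ as $t\to\infty$.

The rescaled BPR loss $\log_2(1+2^{-t})$ is an example. We treat all items as candidate negatives. For a window of $k$ items, put
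$$\ell_k(g;u,i)=\max\Big\{\sum_j w_j\,\ell(g_{ui}-g_{uj}) \;:\; 0\le w_j\le \tfrac1k,\ \sum_jw_j=1\Big\}.\tag{1}$$
This is the average loss against the user's $k$ highest-scored items. The three objectives are
$$L^{\rm OP}_k=\mathbb E_P\,\ell_k,\qquad L^{\rm AUC}=L^{\rm OP}_N,\qquad L^{\rm LL}_{\alpha,k}=\min_{0\le P'\le P,\ P'\text{ of mass }\alpha}\ \frac1\alpha\int\ell_k\,dP'.$$
The first two are convex in $g$. The third keeps each user's best-scored positives, with the quota $\alpha$ pooled over users.

## 4 When Partial AUC Meets Bounded-Score Recommenders

• **Reference models.** Let $R,\rho\ge1$. A *$(K,R,\rho)$-model* is a matrix $f$ with $\|f\|_\infty\le R$ and $\|f\|\le\rho R$, such that each user has at most $K$ items with $f_{ui}>-1$. Its *margin recall* is
$$\mathrm{Rec}(f)=P(f_{ui}\ge0).$$

Take any MF model of dimension $r$ whose scores lie in an interval of length $R-1$. Subtract from each row its $(K+1)$-st largest score plus one. This gives a $(K,R,\sqrt{r+1})$-model. For integer scores, its margin recall is ordinary Recall@K, with ties across the cutoff counted as misses. The scale $R=\Theta(\log N)$ is natural, because a softmax needs range $\log(N/K)-O(1)$ to put constant mass on $K$ items.

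We say that $f$ has *head width* $\Delta\ge1$ if
$$\sum_{i:\,f_{ui}\ge0}e^{f_{ui}/\Delta}\le3K\quad\text{for every }u.$$
This holds, for example, if each user has at most $Ke^{-2t/\Delta}$ items with $f_{ui}\ge t$, for every $t\ge0$. It restricts the benchmark and places no condition on $P$.

### 4.1 Theoretical Analysis

An algorithm has *overhead* $V$ if it uses at most $WV$ interactions, trains in time $W(N/K)V$, and outputs an MF model of dimension at most $V$.

**Theorem 1.** Fix $\Delta\ge1$ and $\varepsilon\in(0,\frac12]$. There is an algorithm with overhead
$$V=(2\rho)^{O_{\Delta,\varepsilon}(\sqrt R)}\operatorname{polylog}W$$
that has the following guarantee for every $P$, with probability at least $0.99$. Its output defines randomized lists of at most $K$ items whose expected recall is at least $\mathrm{Rec}(f)-\varepsilon$, for every $(K,R,\rho)$-model $f$ of head width $\Delta$.

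**Theorem 2.** Let $\varepsilon\in(0,\frac12]$ and $1\le s\le\sqrt R$. There are an integer $B=\varepsilon^{-O(s)}$ and an algorithm with overhead
$$V=(2\rho)^{O((R/s)\log(1/\varepsilon))}\operatorname{polylog}W$$
such that, for every $P$ and with probability at least $0.99$, its output $g$ satisfies
$$\mathrm{Recall@}BK(g)\ge\mathrm{Rec}(f)-\varepsilon$$
for every $(K,R,\rho)$-model $f$. This holds under any tie-breaking rule.

Both theorems are proved in Appendix A. For $U=N$, $R=O(\log N)$ and fixed $\varepsilon$, they give the following conclusions.

- Against benchmarks of dimension $\exp(o(\sqrt{\log N}))$ and fixed head width, $N^{1+o(1)}$ interactions and $N^{2+o(1)}/K$ time suffice. For $K=N^{\Omega(1)}$, all of training costs less than one pass over the score matrix.
- This sample exponent is optimal for $K\le N/2$. If each user likes one of two disjoint $K$-item lists at random, a user with no interactions gets expected recall at most $1/2$.
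- Without a head condition, $s=\sqrt R$ gives the same costs with lists of length $KN^{o(1)}$. If $\rho=O(1)$, then for each $c>0$ some constant $B$ suffices with $O(N^{1+c})$ interactions.

### 4.2 Ablation Analysis

We now remove the two constraints of LLPAUC in turn. Assumption 1 is in force, and a *$\Lambda$-minimizer* is a minimizer of the population objective over $\|g\|\le\Lambda$.

**Theorem 3.** For each $\ell$, $\Delta$ and $\varepsilon\in(0,\frac12]$ there are constants $B_0,C$ with the following property. Let $P$ be arbitrary, let $f$ be a $(K,R,\rho)$-model of head width $\Delta$, and let $B_0K\le k\le N$.

(a) If $0<\alpha\le\mathrm{Rec}(f)$ and $\Lambda\ge C\rho R$, every $\Lambda$-minimizer of $L^{\rm LL}_{\alpha,k}$ has $\mathrm{Recall@}k\ge\alpha-\varepsilon$.

(b) If $\Lambda\ge(2\rho)^{C\sqrt R}$, every $\Lambda$-minimizer of $L^{\rm OP}_k$ has $\mathrm{Recall@}k\ge\mathrm{Rec}(f)-\varepsilon$.

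**Theorem 4.** Fix $\ell$, $\eta\in(0,\frac14)$ and an integer $B\ge1$. There are $c>0$ and two families of instances with $U=N$. Each instance has a $(K,R,\rho)$-model of head width 1 and margin recall at least $1-2\eta$. Yet every minimizer listed below has $\mathrm{Recall@}BK\le2\eta$.

(a) There is an instance for every $\rho\ge5$ and every large integer $R$, with $2^R\le N\le(B\rho)^{O(R)}$. The claim covers all $\Lambda$-minimizers of $L^{\rm OP}_k$ with $K\le k\le BK$ and $0<\Lambda\le\rho^{c\sqrt R}$.

(b) There is an instance for infinitely many $N$, with $K=\sqrt N$, $R=1$ and $\rho=2$. The claim covers all $\Lambda$-minimizers of $L^{\rm AUC}$ with $0<\Lambda\le cN^{1/8}$.

The proofs are in Appendices B and C. For benchmarks of max-norm $O(\log N)$ and fixed head width, small fixed $\varepsilon$, and a large constant $B$, they yield this comparison.

| Objective | Constraints | Worst-case norm budget |
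|---|---|---|
| AUC | none | $\Omega(N^{1/8})$ |
| OPAUC, window $BK$ | false positive rate | $\exp(\Theta(\sqrt{\log N}))$ |
| LLPAUC, window $BK$, $\alpha=\mathrm{Rec}(f)$ | false and true positive rates | $O(\log N)$ |

This is the ordering observed in [1]. The last row concerns global minimizers of a nonconvex objective, and we do not claim that they can be computed efficiently.

• **Robustness against noise.** The theorems measure recall on the observed distribution. Longer lists also control recall on its clean part.

**Corollary 1.** Let $P=\theta P_{\rm clean}+(1-\theta)P_{\rm noise}$, with both components arbitrary. Let $\varepsilon\in(0,\frac12]$, $\zeta=\theta\varepsilon$ and $V=(2\rho)^{O(\sqrt R\log(1/\zeta))}\operatorname{polylog}W$. From $WV$ interactions, in time $\operatorname{poly}(W,V)$, one can compute lists of length $K\zeta^{-O(\sqrt R)}$. With probability at least $0.95$, their recall under $P_{\rm clean}$ is at least $P_{\rm clean}(f\ge0)-\varepsilon$ for every $(K,R,\rho)$-model $f$.

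## 5 Method

### 5.1 Loss Function

• ***Step 1: lifting the reference model.*** For $k\ge K$, a *$(k,\Lambda,\varepsilon)$-lift* of $f$ is a matrix $h\ge0$ with $\|h\|\le\Lambda$ such that
$$h\ge1\text{ where }f\ge0,\qquad h\le\varepsilon\text{ where }f\le-1,\qquad \sum_{i:\,f_{ui}>-1}h_{ui}\le(1+4\varepsilon)k\ \text{ for all }u.$$
The lift is used only in the analysis.

**Lemma 1** (Proof in Appendix D). Let $f$ be a $(K,R,\rho)$-model and $\varepsilon\in(0,\frac12]$.

(i) If $f$ has head width $\Delta$, it has a lift with $k=K$ and $\Lambda=(2\rho)^{O_{\Delta,\varepsilon}(\sqrt R)}$.

(ii) For $1\le s\le\sqrt R$, it has a lift with $k=\varepsilon^{-O(s)}K$ and $\Lambda=(2\rho)^{O((R/s)\log(1/\varepsilon))}$.

• ***Step 2: replacing the rank by a load.*** We use the average Top-K reformulation [19, 1], with each user's threshold absorbed into the embedding. Define the *load* and the *risk* by
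$$b_u(g)=\frac1k\sum_j(g_{uj})_+,\qquad \mathcal R(g)=\mathbb E_P\min\{1,\ (1-g_{ui})_++(b_u(g)-1)_+\}.$$

• ***Step 3: sampling and smoothing.*** To each of $n$ interactions $(u,i)$, attach $m$ independent uniform items $j_1,\dots,j_m$. Let $\kappa=\varepsilon^{-1}\ln(eN)$ and $\sigma(t)=\kappa^{-1}\ln(1+e^{\kappa t})$. The training loss is
$$F(g)=\frac1n\sum_{\text{examples}}\Big[\sigma(1-g_{ui})+\sigma(\tilde b-1)\Big],\qquad \tilde b=\frac{N}{km}\sum_{l=1}^m\sigma(g_{uj_l}).\tag{2}$$
It is convex because $\sigma$ is convex and increasing.

### 5.2 Learning Algorithm and Time Complexity Analysis

We use a Frank–Wolfe method [20] that adds one embedding coordinate per step. Write $\|M\|_*=\max_{\|h\|\le1}\langle M,h\rangle$ and $|M|_1=\sum|M_{ui}|$. With $C$ a large absolute constant, set
$$\delta=\frac{\varepsilon}{60\kappa\Lambda},\qquad \Lambda'=\frac{32\Lambda}{\delta^2},\qquad \tau=\frac{\varepsilon}{120\kappa^3\Lambda'^2},$$
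$$D=\Big\lceil\frac{\ln(4/\varepsilon)}\tau\Big\rceil,\qquad m=\Big\lceil\frac{N\Lambda'}{k\varepsilon^2}\Big\rceil,\qquad n=\Big\lceil\frac{CDW}{\varepsilon^2}\Big\rceil.$$

**Algorithm 1.** Start from $g\equiv-1$ and repeat $D$ times:

1. For $M=-\nabla F(g)$, find sign vectors $x,y$ with
$$16\delta^{-2}\,x^\top My\ge\|M\|_*-3\delta|M|_1.\tag{3}$$
2. Set $g\leftarrow(1-\tau)g+\tau\Lambda'xy^\top$.

**Lemma 2** (Proof in Appendix E). Let $K\le k\le N$ and $\Lambda\ge1$, and let $\varepsilon$ be below a suitable absolute constant. Algorithm 1 has overhead $\operatorname{poly}(\Lambda,1/\varepsilon,\log W)$. If a given $(K,R,\rho)$-model $f$ has a $(k,\Lambda,\varepsilon)$-lift, then with probability at least $0.99$,
$$\mathcal R(g)\le1-\mathrm{Rec}(f)+O(\varepsilon).$$

## 6 Conclusion and Future Work

For benchmarks with a unit margin, logarithmic score range and moderate dimension, Top-K training has a global guarantee under arbitrary feedback and needs almost linear data. The list length is preserved under a head condition, and otherwise grows by a factor $N^{o(1)}$. Under the head condition, each constraint of LLPAUC gives a superpolynomial saving in the worst-case norm budget.

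Three questions remain open:

1. Can an efficient algorithm reach polylogarithmic overhead? Theorem 4 limits the norm budgets of particular objectives, and is not a sample lower bound for all algorithms.
2. Can Theorem 1 be proved without the head condition?
3. Is the factor $N/K$ in the training time necessary?

## A Proof of Theorems 1 and 2 and Corollary 1

Choose an admissible $f$ of largest margin recall. It exists because there are finitely many sets $\{f\ge0\}$. Apply Lemmas 1 and 2, and at the end rescale $\varepsilon$ by an absolute constant.

**Theorem 1.** Here $k=K$. Put
$$\pi_{uj}=\frac{\min\{1,(g_{uj})_+\}}{\max\{1,b_u\}}.$$
Then $\pi_{uj}\in[0,1]$ and $\sum_j\pi_{uj}\le K$. Lay intervals of these lengths end to end, and select those that meet a uniformly shifted copy of the integers. This gives at most $K$ items, with inclusion probabilities $\pi_{uj}$. Also,
$$1-\pi_{ui}\le\min\{1,(1-g_{ui})_++(b_u-1)_+\}.$$
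So the expected recall is at least $1-\mathcal R(g)\ge\mathrm{Rec}(f)-O(\varepsilon)$. ∎

**Theorem 2.** Take $k$ from Lemma 1(ii). The claim is trivial if $k>N$. If $g_{ui}\ge\varepsilon$ and $b_u\le2$, then at most $2k/\varepsilon$ items score at least $g_{ui}$. Otherwise the integrand of $\mathcal R$ is at least $1-\varepsilon$. For $B=\lceil2k/(\varepsilon K)\rceil$, the miss probability is therefore at most $\mathcal R(g)+\varepsilon$. ∎

**Corollary 1.** Run $\lceil4/\zeta\rceil$ rounds, and let $A$ be the set of pairs listed so far. Each round applies Theorem 2 to $P(\cdot\mid A^c)$, with accuracy $\zeta/2$ and $s=\sqrt R$, and adds the resulting lists to $A$. Samples are obtained by rejection from $O(1/\zeta)$ times as many draws. A round is skipped if too few remain.

Suppose some reference model has $P(\{f\ge0\}\setminus A)>\zeta$. Then, with probability at least $0.98$, the round increases $P(A)$ by at least $\zeta/2$. Such an increase can occur at most $2/\zeta$ times. If such a model remains at the end, at least half of the rounds failed. By Markov's inequality this has probability at most $0.04$.

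Otherwise every reference model satisfies $P_{\rm clean}(\{f\ge0\}\setminus A)\le\zeta/\theta=\varepsilon$. ∎

## B Proof of Theorem 3

If an interaction can be missed by the top $k$, all $k$ top scores are at least its own, so $\ell_k\ge1$. Hence
$$\mathrm{Recall@}k\ge1-L_k^{\rm OP},\qquad \mathrm{Recall@}k\ge\alpha(1-L^{\rm LL}_{\alpha,k}).$$
It suffices to exhibit a feasible matrix of small loss. Fix $t>0$ with $\ell(t)\le\varepsilon/2$.

(a) Take $g=tf$, and let $f_{ui}\ge0$. An item with $f_{uj}\le-1$ contributes at most $\ell(t)$. Any other item contributes at most $1+t(f_{uj})_+$. The head condition gives $\sum_j(f_{uj})_+\le3\Delta K$. For large $B_0$, therefore,
$$\ell_k\le\varepsilon/2+(1+3t\Delta)/B_0\le\varepsilon.$$
Such interactions have mass at least $\alpha$, so $L^{\rm LL}_{\alpha,k}(g)\le\varepsilon$.

(b) Take $g=th$, where $h$ is the lift from Lemma 1(i) at accuracy $\varepsilon'=\min\{\frac12,\frac\varepsilon{4t}\}$. Since $g\ge0$, we have $\ell(g_{ui}-g_{uj})\le\ell(g_{ui})+g_{uj}$. The average of any $k$ entries in a row of $h$ is at most $\varepsilon'+3/B_0$. For $B_0\ge12t/\varepsilon$, this gives
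$$L^{\rm OP}_k(g)\le1-\mathrm{Rec}(f)+\ell(t)+t(\varepsilon'+3/B_0)\le1-\mathrm{Rec}(f)+\varepsilon.\qquad∎$$

## C Proof of Theorem 4

Users and items are both indexed by a vector space $G$ over $\mathbb F_2$ of size $N$. The user is uniform, and the offset $v=u+i$ is independent of the user. We also write $P$ for the law of $v$. For $\phi:G\to\mathbb R$ and a character $\chi$, put $\hat\phi(\chi)=\sum_v\phi(v)\chi(v)$.

### Step 1: a certificate for all minimizers

Let $g^0_{ui}=\gamma(u+i)$ satisfy $\|g^0\|\le\Lambda$. For each offset $v$, choose weights $w_v$ on offsets that attain (1) at $g^0$.

Freezing these weights gives a differentiable convex lower bound on the objective $L$, tight at $g^0$. Its negative gradient is $M_{ui}=\phi(u+i)/N$, where
$$\hat\phi(\chi)=\mathbb E_{v\sim P,\ v'\sim w_v}\big[-\ell'(\gamma(v)-\gamma(v'))\,(\chi(v)-\chi(v'))\big].\tag{4}$$
Let $\lambda=\max_\chi|\hat\phi(\chi)|$.

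**Claim.** If $\sum_v\phi(v)\gamma(v)=\lambda\Lambda$, every row of every $\Lambda$-minimizer lies in the span of the characters with $|\hat\phi(\chi)|=\lambda$.

*Proof.* A minimizer $g$ satisfies $L(g^0)\ge L(g)\ge L(g^0)-\langle M,g-g^0\rangle$. So $\langle M,g\rangle\ge\langle M,g^0\rangle=\lambda\Lambda$.

Write $g_{ui}=\langle p_u,q_i\rangle$ with $|p_u|,|q_i|\le\sqrt\Lambda$. Put $p_\chi=\mathbb E_u\chi(u)p_u$ and $q_\chi=\mathbb E_i\chi(i)q_i$, with uniform averages. By Parseval's identity,
$$\langle M,g\rangle=\sum_\chi\hat\phi(\chi)\langle p_\chi,q_\chi\rangle\le\lambda\Lambda-\frac12\sum_\chi\big(\lambda-|\hat\phi(\chi)|\big)\big(|p_\chi|^2+|q_\chi|^2\big).$$
Thus $q_\chi=0$ whenever $|\hat\phi(\chi)|<\lambda$. ∎

### Step 2: noise that absorbs the norm budget

For a power of two $q>T$, let $Y(q,T)\subset\mathbb F_q^2$ be the union of $T$ distinct lines through the origin, with the origin removed.

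A nontrivial additive character is trivial on at most one of these lines. Its mean on $Y(q,T)$ is $\frac{q-T}{T(q-1)}$ if it is trivial on one, and $-\frac1{q-1}$ otherwise. Both values have magnitude at most $1/T$.

For a subgroup $E$, the matrix $\mathbf 1[u+i\in E]$ has max-norm 1. So $\mathbf 1[u+i\in Y(q,T)]$ has max-norm at most $2T$.

Now let $Q\ge2T$ be a power of two, and put
$$X=\mathbb F_Q^2,\qquad S=Y(Q,T),\qquad X_0=X\setminus(S\cup\{0\}).$$
Then $|X\setminus X_0|\le TQ$. Hence $|X_0|\ge Q^2/2$, and nontrivial characters have mean $O(T/Q)$ on $X_0$.

Let $\Gamma$ be the set of nontrivial characters of $X$ that are trivial on one of the $T$ lines, and let $\psi$ be their average. The matrix $\psi(u+i)$ has max-norm at most 1. On $\{0\}$, $S$ and $X_0$, the values of $\psi$ are respectively
$$1,\qquad \frac{Q-T}{T(Q-1)},\qquad -\frac1{Q-1}.$$
The last two differ by at most $2/T$.

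Both instances have $G=Z\times X$, offsets $v=(z,x)$, and
$$P=(1-\eta)\,P_Z\times\mathrm{Unif}(X_0)+\eta\,\mathrm{Unif}(Z)\times\mathrm{Unif}(S).$$
We call the two terms the main part and the noise part. Characters are written $\chi=\chi_Z\chi_X$, and $\Gamma$ is identified with characters that have $\chi_Z=1$.

Throughout, $0<\Lambda\le T/4$ and $c_\ell=-\ell'(1/2)$. We have $c_\ell>0$, since $\ell$ is convex, $\ell(1/2)\ge1/2$ and $\ell$ tends to zero.

In both constructions, $\phi$ will depend on $x$ only through its class $\{0\}$, $S$ or $X_0$. Therefore $\hat\phi$ takes a single value $\lambda_X$ on $\Gamma$.

### Step 3: proof of (a)

*Matching moments.* Let $A=\lceil7/\eta\rceil$, $d=\lfloor\sqrt{R/A}\rfloor$ and $J=\{0,1\}\cup\{At^2:1\le t\le d\}$. The divided-difference weights
$$c_j=\prod_{j'\in J\setminus\{j\}}(j-j')^{-1}$$
annihilate all polynomials of degree at most $d$. The weights $c_0$ and $c_1$ have opposite signs, and
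$$\frac{|c_{At^2}|}{|c_0|}=\frac{2\,(d!)^2}{(At^2-1)(d-t)!\,(d+t)!}\le\frac4{At^2}.$$
These ratios sum to at most $\eta$. Normalizing the two sign classes gives distributions $\mu,\mu'$ on $J$ with equal moments up to degree $d$. They satisfy $\mu(0)\ge1-\eta$ and $\mu'(0)=0$.

*The reference model.* Let $a=\lfloor(\rho-1)/2\rfloor\ge2$, and let $q$ be the least power of two with $q\ge2aB$. Put $Y=Y(q,a)$, $Z=(\mathbb F_q^2)^R$ and
$$f=-\#\{l:z_l\notin Y\},\qquad K=|Y|^RQ^2.$$
Then $\|f\|\le(2a+1)R$, so $f$ is a $(K,R,\rho)$-model of head width 1.

Define a distribution $D_j$ on $Z$ as follows. Choose $j$ coordinates uniformly at random and draw them uniformly from $\mathbb F_q^2$. Draw the others uniformly from $Y$, all independently. Put
$$P_Z=\sum_j\mu(j)D_j,\qquad P'_Z=\sum_j\mu'(j)D_j.$$
Then $\mathrm{Rec}(f)\ge(1-\eta)^2\ge1-2\eta$. Since $\mu'(0)=0$,
$$\max_zP'_Z(z)\le|Y|^{-R}\,\frac aq\le\frac1{2B|Y|^R}.\tag{5}$$

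Suppose $\chi_Z$ is nontrivial on exactly $w$ coordinates. Then $\hat D_j(\chi_Z)$ is $\binom{R-j}{w}/\binom Rw$ times a factor that is independent of $j$ and has magnitude at most $a^{-w}$. The binomial ratio is a polynomial of degree $w$ in $j$. So $\hat P_Z$ and $\hat P'_Z$ agree when $w\le d$, and always
$$|\hat P_Z(\chi_Z)-\hat P'_Z(\chi_Z)|\le a^{-d}.\tag{6}$$

*The certificate.* Let $T=\lfloor\eta c_\ell a^d/2\rfloor$ and $\xi=|Z|T/Q$. Take $Q$ to be the least power of two for which $\xi\le c'\eta c_\ell/T$, where $c'$ is a small absolute constant. For large $R$, we have $2^R\le N\le(B\rho)^{O(R)}$ and $T/4\ge\rho^{c\sqrt R}$.

Choose $\gamma=\Lambda\psi(x)$. The weights $w_v$ put $1/k$ on every offset with $x\notin X_0$. This uses total weight at most $\xi$, because $k\ge Q^2$.

All other offsets are tied, so the remaining weight may be spread over them in any feasible way. We spread it as $P'_Z\times\mathrm{Unif}(X_0)$ when $v$ is in the main part, and as $\mathrm{Unif}(Z)\times\mathrm{Unif}(X_0)$ otherwise. By (5) and $k\le BK$, no weight exceeds $1/k$.

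Equation (4) becomes
$$\hat\phi(\chi)=(1-\eta)\,\omega_0\,(\hat P_Z-\hat P'_Z)(\chi_Z)\,\mathbb E_{X_0}\chi_X+\eta\,\omega_1\mathbf 1[\chi_Z=1]\,(\mathbb E_S\chi_X-\mathbb E_{X_0}\chi_X)+O(\xi).$$
Here $\omega_0=-\ell'(0)\le1$. Also $\omega_1\ge c_\ell$, because the score gap between $S$ and $X_0$ is at most $1/2$.

Thus $\lambda_X\ge\eta c_\ell/T-O(\xi)$. By (6), every character outside $\Gamma$ has $|\hat\phi|\le\eta c_\ell/(2T)+O(\xi)$. For small $c'$, the maximum $\lambda$ equals $\lambda_X$ and is attained only on $\Gamma$. Moreover $\sum\phi\gamma=\lambda_X\Lambda$, so the Claim applies.

Every minimizer therefore ignores $z$. A user's inclusion probabilities at cutoff $BK$ then have the form $\pi(x)$, with $|Z|\sum_x\pi(x)=BK$. For large $R$,
$$\mathrm{Recall@}BK\le\eta+\frac{BK}{|Z||X_0|}\le\eta+2B(a/q)^R\le2\eta.\qquad∎$$

### Step 4: proof of (b)

Let $Z=\mathbb F_Q^2$ and $z=(z_1,z_2)$. Put
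$$P_Z=(1-\eta)\,\delta_{(0,0)}+\eta\,\delta_0\times\mathrm{Unif}(\mathbb F_Q),\qquad f=\mathbf 1[z=0]-1.$$
Then $N=Q^4$. The matrix $f$ is a $(Q^2,1,2)$-model of head width 1, with $\mathrm{Rec}(f)\ge1-2\eta$.

Take $T=\lfloor c'\eta\sqrt{c_\ell Q}\rfloor$ for a small absolute constant $c'$, and put $\xi=T/Q$. Then $T/4\ge cN^{1/8}$ for large $Q$, and $\xi\le c'^2\eta^2c_\ell/T$.

Let $\psi_1(z_1)$ be the average of the nontrivial characters of $z_1$. Among the functions
$$\gamma_\theta=\theta\psi_1(z_1)+(\Lambda-\theta)\psi(x),\qquad 0\le\theta\le\Lambda,$$
choose $\gamma$ with the least AUC loss.

The weights $w_v$ are now uniform. Outside an event of probability $O(\xi)$, the offset $v'$ has $z_1\ne0$ and $x\in X_0$, and a noise offset $v$ has $z_1\ne0$. For $\chi\ne1$, equation (4) therefore gives
$$\hat\phi(\chi)=(1-\eta)\,\omega_0\,\hat P_Z(\chi_Z)\,\mathbb E_{X_0}\chi_X+\eta\,\omega_1\mathbf 1[\chi_Z=1]\,\mathbb E_S\chi_X+O(\xi),$$
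with $\omega_0\ge0$ and $\omega_1\ge c_\ell$. There are four cases.

- On nontrivial characters of $z_1$ alone, $\hat\phi$ has a single value $\lambda_1=(1-\eta)\omega_0+O(\xi)$. It is a single value because $\phi$ treats all nonzero $z_1$ alike.
- On $\Gamma$, the value is $\lambda_X\ge\eta c_\ell/T-O(\xi)$.
- On characters that depend on $z_2$, we have $\hat P_Z=1-\eta$. So $|\hat\phi|\le(1-\eta)\lambda_1+O(\xi)$.
- On all other characters, $|\hat\phi|=O(\xi)$.

For small $c'$, it follows that $\lambda=\max\{\lambda_1,\lambda_X\}$, and that no character depending on $z_2$ attains it.

The derivative of the loss in $\theta$ is $\lambda_X-\lambda_1$. By optimality of $\theta$, we have $\lambda_1=\lambda$ if $\theta>0$, and $\lambda_X=\lambda$ if $\theta<\Lambda$. Hence
$$\sum\phi\gamma=\theta\lambda_1+(\Lambda-\theta)\lambda_X=\lambda\Lambda.$$
By the Claim, every minimizer ignores $z_2$. For large $Q$,
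$$\mathrm{Recall@}BK\le\eta+\frac{BK}{Q|X_0|}\le\eta+\frac{2B}Q\le2\eta.\qquad∎$$

## D Proof of Lemma 1

We take $h=p(f)$ entrywise, for a polynomial $p$. Let $T_j$ denote the Chebyshev polynomials.

### Step 1: from degree to norm

Expand $p(t)=\sum_jc_jT_j(2t/R+1)$, so that $|c_j|\le2\max_{[-R,0]}|p|$. We have $\|2f/R+1\|\le3\rho$. The Chebyshev recurrence and submultiplicativity then give $\|T_j(2f/R+1)\|\le(7\rho)^j$. Therefore
$$\|p(f)\|\le4\,(7\rho)^{\deg p}\max_{[-R,0]}|p|.\tag{7}$$

### Step 2: proof of (i)

We use Bernstein's weighted approximation theorem (see [21]). It states that for every bounded continuous $\varphi:\mathbb R\to\mathbb R$ and all $c,\delta'>0$, some polynomial $q_1$ satisfies $|q_1(t)-\varphi(t)|\le\delta'e^{c|t|}$ on $\mathbb R$.

Put $a=1/(2\Delta)$ and $H(t)=\min\{1,(1+t)_+\}$. Let $\varphi(t)=\sqrt{H(t)}\,e^{-at/2}$, which lies in $[0,2]$. Choose $\delta>0$ with $\delta(1+t^2)\le\frac\varepsilon4e^{a|t|}$ for all $t$. Put $t_0=\delta^{-1/2}$ and $\delta'=\delta e^{-at_0}/10$.

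The theorem with $c=a/2$ gives $q_1$ such that $|q_1^2-\varphi^2|\le5\delta'e^{a|t|}$. The positive polynomial $q=q_1^2+\delta(1+t^2)$ then satisfies
$$q(t)e^{at}\le H(t)+\tfrac\varepsilon2e^{t_+/\Delta}\ \text{ on }\mathbb R,\qquad q(t)e^{at}\ge1+\tfrac\delta2\ \text{ on }[0,t_0],\qquad q\ge1\ \text{ on }[t_0,\infty).$$

We next replace $e^{at}$ by an entire function of slower growth. Let
$$S(w)=\frac{\sinh\sqrt w}{\sqrt w}=\prod_{j\ge1}\Big(1+\frac{w}{\pi^2j^2}\Big),\qquad E_n(t)=S(3at/n)^{2n}.$$
On the real line $E_n\ge0$, and $E_n\ge1$ for $t\ge0$. Also $E_n\to e^{at}$ uniformly on $[0,t_0]$. Write $w=3at/n$.

- If $w\ge-\pi^2$, the product formula gives $0\le S(w)\le e^{w/6}$. So $E_n(t)\le e^{at}$.
- If $w<-\pi^2$, then $|S(w)|\le|w|^{-1/2}$. For $n\ge\deg q$, this gives $qE_n\le Cn^{\deg q}\pi^{-2(n-\deg q)}$ with $C$ independent of $n$ and $t$. The bound tends to zero.

Fix a large $n$, depending only on $\Delta$ and $\varepsilon$, and put $G=qE_n$. Then
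$$\mathbf 1[t\ge0]\le G(t)\le H(t)+\tfrac\varepsilon2e^{t_+/\Delta}\qquad(t\in\mathbb R).$$

The function $G$ is entire, with $|G(z)|\le C'e^{C'\sqrt{|z|}}$ for some $C'=C'(\Delta,\varepsilon)$. Apply Cauchy's estimate on $|z|=2R$. The Taylor polynomial of degree $d$ has error at most $C'e^{C'\sqrt{2R}}2^{-d}$ on $[-R,R]$. This is at most $\varepsilon/4$ for some $d=O_{\Delta,\varepsilon}(\sqrt R)$.

Let $p$ be that Taylor polynomial plus $\varepsilon/4$. On $[-R,R]$,
$$\mathbf 1[t\ge0]\le p(t)\le H(t)+\varepsilon e^{t_+/\Delta}.$$
By the head condition, $\sum_{i:f_{ui}>-1}p(f_{ui})\le(1+\varepsilon)K+3\varepsilon K$. Finally, $0\le p\le2$ on $[-R,0]$, so (7) gives the norm bound.

### Step 3: proof of (ii)

Put
$$y(t)=\frac{(t+1)(s^2+1-t)}{3R^2},\qquad j=\lceil2R/s\rceil,\qquad p_1(t)=T_j(1+y(t)).$$
On $[-R,R]$ we have $-1\le y\le s^4/R^2$. Moreover $y\le0$ on $[-R,-1]$, and $y\ge s^2/(3R^2)$ on $[0,s^2]$.

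For $y\ge0$, we have $1+j^2y\le T_j(1+y)\le e^{j\sqrt{2y}}$. Hence
$$|p_1|\le1\text{ on }[-R,-1],\qquad p_1\ge2\text{ on }[0,s^2],\qquad |p_1|\le e^{O(s)}\text{ on }[-R,R].$$

Jackson's theorem states that an $L$-Lipschitz function on $[-R,R]$ has a degree-$d$ uniform approximation with error $O(LR/d)$. So some $p_2$ of degree $O(R/s^2)$ approximates $3\min\{1,t_+/s^2\}$ within 1. It satisfies
$$|p_2|\le1\text{ on }[-R,0],\qquad p_2\ge2\text{ on }[s^2,R],\qquad |p_2|\le4\text{ on }[-R,R].$$

Take
$$p=\big((p_1^2+p_2^2)/4\big)^{\lceil\log_2(1/\varepsilon)\rceil}.$$
It is nonnegative, at most $\varepsilon$ on $[-R,-1]$, at least 1 on $[0,R]$, and at most $\varepsilon^{-O(s)}$ on $[-R,R]$. Its degree is $O((R/s)\log(1/\varepsilon))$. Since $s\le R/s$, inequality (7) completes the proof. ∎

## E Proof of Lemma 2

### Step 1: finding the sign vectors

We use Theorem 1.1 of Lee and Padmanabhan [22]. Its input is a symmetric $W\times W$ matrix $C$ with at most $\nu$ nonzero entries, where $\nu\ge W$, and an accuracy $\delta\le\frac12$. In time $\tilde O(\nu/\delta^{3.5})$ it finds, with high probability, a matrix $X\succeq0$ with diagonal at most 1. The value $\langle C,X\rangle$ is within $\delta|C|_1$ of the maximum over such matrices.

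The output has the form $X=Se^YS$, with $S$ diagonal and $Y$ sparse. Their polynomial approximation of $e^{Y/2}$ lets one draw a centered Gaussian vector with covariance $X$, to inverse-polynomial accuracy, within the same time bound.

Take $C$ with off-diagonal blocks $M/2$ and $M^\top/2$, so that the maximum is $\|M\|_*$. We round as in [23]. Draw such a Gaussian vector $z$ and clip its coordinates to $[-\beta,\beta]$, where $\beta=4/\delta$. Call the result $\bar z$. Then draw independent signs $(x,y)$ with means $\bar z/\beta$.

Since $\mathbb E(z_v-\bar z_v)^2\le3/\beta^2$, clipping changes each $\mathbb Ez_uz_i$ by at most $2\sqrt3/\beta<\delta$. So $\beta^2x^\top My$ has mean at least $\|M\|_*-2\delta|M|_1$ and magnitude at most $\beta^2|M|_1$. It therefore satisfies (3) with probability $\Omega(\delta^3)$.

Keeping the best of $O(\delta^{-3}\log D)$ trials makes all $D$ calls succeed with probability at least $0.999$.

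### Step 2: the lift has small training loss

Let $h$ be the lift and $g^*=h-2\varepsilon$, so $\|g^*\|\le2\Lambda$. The choice of $\kappa$ gives $t_+\le\sigma(t)\le t_++\varepsilon$ and $\sigma(-\varepsilon)\le\varepsilon/N$. Hence
$$\sigma(1-g^*_{ui})\le\mathbf 1[f_{ui}<0]+3\varepsilon,\qquad \frac1k\sum_j\sigma(g^*_{uj})\le1+6\varepsilon.$$

For any numbers $a_j\in[0,\Lambda']$ with $b=\frac1k\sum_ja_j$, the choice of $m$ gives
$$\mathbb E\Big[\frac N{km}\sum_la_{j_l}\Big]=b,\qquad \operatorname{Var}\Big[\frac N{km}\sum_la_{j_l}\Big]\le\varepsilon^2b.\tag{8}$$
So the second term of (2) has expectation $O(\varepsilon)$ at $g^*$. Apply Markov's inequality to its average, and Hoeffding's inequality to the average of $\mathbf 1[f_{ui}<0]$. With probability at least $0.998$,
$$F(g^*)\le1-\mathrm{Rec}(f)+O(\varepsilon).\tag{9}$$
For small $\varepsilon$, this also gives $F(g^*)+2\varepsilon\le4$.

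### Step 3: convergence

The softplus function satisfies
$$0\le\sigma'\le\min\{1,\kappa\sigma\},\qquad \sigma''\le\kappa\sigma',\qquad \sigma''(t)\le\kappa e^{-\kappa|t|}.$$
Differentiate along any direction whose entries lie in $[-1,1]$. Then $|\tilde b'|\le\kappa\tilde b$ and $\tilde b''\le\kappa^2\tilde b$. We also have $\tilde b\le1+\sigma(\tilde b-1)$ and $\sigma''(\tilde b-1)\tilde b^2\le2\kappa$. Therefore
$$|F'|\le2\kappa(1+F),\qquad F''\le4\kappa^3(1+F).\tag{10}$$
The large weight $N/k$ does not appear in these bounds.

Initially $F\le4$, and all iterates have entries in $[-\Lambda',\Lambda']$. Suppose $F(g)\le4$. By (10), $|M|_1\le10\kappa$. Then (3) gives
$$\langle M,\Lambda'xy^\top\rangle\ge2\Lambda\|M\|_*-\varepsilon\ge\langle M,g^*\rangle-\varepsilon.$$

The step changes each entry by at most $2\tau\Lambda'\le1/(2\kappa)$. The first bound in (10) thus keeps $1+F\le5e$ along the step. By Taylor's theorem and convexity, the next iterate $g'$ satisfies
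$$F(g')\le F(g)-\tau\big(F(g)-F(g^*)-\varepsilon\big)+120\kappa^3\Lambda'^2\tau^2=(1-\tau)F(g)+\tau\big(F(g^*)+2\varepsilon\big).$$
So $F\le4$ persists, and after $D$ steps
$$F(g)\le F(g^*)+3\varepsilon.\tag{11}$$

### Step 4: generalization

The output is determined by $DW$ signs, so it belongs to a fixed family of at most $2^{DW}$ matrices. For a member $g$ of this family, put $\hat b=\frac N{km}\sum_l(g_{uj_l})_+$ and consider the sampled loss
$$\min\{1,(1-g_{ui})_++(\hat b-1)_+\}.$$
It lies in $[0,1]$ and is at most the summand of (2). By Hoeffding's inequality and a union bound, with probability at least $0.999$ its expectation is at most $F(g)+\varepsilon$ for every member.

This loss is a 1-Lipschitz function of $\min\{2,\hat b\}$. By (8),
$$\mathbb E\,\big|\min\{2,\hat b\}-\min\{2,b_u\}\big|\le2\varepsilon.$$
For $b_u\le4$ this follows from the standard deviation. For $b_u>4$ it follows from Chebyshev's inequality, which gives $\Pr(\hat b<2)\le\varepsilon^2$.

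Hence $\mathcal R(g)\le F(g)+3\varepsilon$. Together with (9) and (11), this proves the risk bound.

### Step 5: cost

The output has dimension $D+1$, and the algorithm uses $n$ interactions. Scores and gradients are needed only on the at most $n(m+1)$ sampled pairs. By Step 1, the total time is $Dnm\operatorname{poly}(1/\delta,\log W)$.

Each of $D$, $n/W$, $mk/N$ and $1/\delta$ is $\operatorname{poly}(\Lambda,1/\varepsilon,\log W)$. Since $k\ge K$, this is the stated overhead. ∎
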